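\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\ms}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\done}{\hspace*{\fill}$\nabla$}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}.}

\begin{document}

\title{{\bf Discrete-Time Adaptive State Tracking Control Schemes with the Optimal Transient Exponent}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how large the transient of discrete-time adaptive state tracking has to be. The plant $x(t+1)=Ax(t)+Bu(t)$ has $n$ measured states, $M$ inputs and no disturbances. It can be matched by state feedback to a stable reference model whose input matrix has rank $M$. Let $\Delta$ bound the matched parameters, the input gain and its inverse, and let $\ell=\min\{n,\ln\Delta\}$. For fixed $M$ and fixed gain and decay bounds on the reference model, the best worst-case bound on the signal peaks and the $L^2$ tracking error is
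\[
\Delta^{(M+o(1))\ln\ell/\ln\ln\ell}\qquad(\ell\to\infty).
\]
For $M=1$ it is attained by a direct least-squares scheme that uses no probing and no knowledge of $\Delta$ or of the control direction. For $M\geq2$ it is attained, for any nonsingular input gain of this size, by adding a command governor that uses $\Delta$ and acts at finitely many instants. The matching lower bound holds for a shift-register reference model and applies to all causal controllers, including randomized ones that know $B$.
\end{abstract}

\section{Introduction}
In adaptive state tracking, the state of a plant with unknown parameters is made to follow the state of a reference model. For discrete-time plants with one input, Tao \cite[Theorem 3.1]{tao} proved that a direct gradient scheme gives bounded signals and asymptotic tracking. That theorem needs the sign of the ideal feedforward gain and a lower bound on its magnitude. The multi-input schemes of \cite{tao} and the least-squares scheme of \cite{zt} also restrict the structure of the gain matrix.

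Asymptotic tracking is known to be possible with less prior information. Output tracking without knowledge of the gain is treated in \cite{grc,xzz1,xzz2}, and model reference control with an unknown input matrix is treated through data informativity in \cite{wbw}. There are also several results on transients. Shahab and Miller \cite{sm} obtain convolution bounds whose constants depend on a known compact parameter set. Boveiri and Mohajerin Esfahani \cite{bm} obtain nearly dimension-free regret bounds for a known input map, expressed through gradients along the closed-loop trajectory. Ho \cite{ho} finds the exact minimax peak for a scalar plant with disturbances. For general unknown plants, Chen and Hazan \cite{ch} show that the start-up cost is exponential in the dimension, and Zhang, Nakahira and Qu \cite{znq} bound the state by $2^{O(k\log n)}$ when there are $k$ unstable modes.

These results do not determine the transient that a matched plant of given order and parameter size must suffer. For the gradient scheme it can be exponential in the parameter bound $\Delta$, already when $n=1$ (Section \ref{sec:ex}).

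In this paper we show that the optimal transient is a power of $\Delta$ with exponent $(M+o(1))\ln\ell/\ln\ln\ell$, where $\ell=\min\{n,\ln\Delta\}\to\infty$. The setting is the disturbance-free one of \cite{tao}, with $M$ and the gain and decay bounds of the reference model held fixed. There are three results.
\begin{itemize}
\item Theorem \ref{thm:one} strengthens \cite[Theorem 3.1]{tao}. It keeps the controller structure, replaces the gradient law by least squares, removes both assumptions on the gain, and adds the optimal transient bound. The bound is polynomial in $\Delta$ for fixed $n$, and quasi-polynomial uniformly in $n$.
\item Theorem \ref{thm:multi} attains the optimal exponent for any number of inputs and an unstructured gain matrix. This design needs the value of $\Delta$, and it modifies the reference input at finitely many instants.
\item Theorem \ref{thm:low} shows, for a particular reference model, that no controller can lower the leading constant $M$.
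\end{itemize}

Several ingredients are borrowed. The input-error regression and the least-squares identities are standard \cite{gs}. Correcting an estimate through the covariance matrix to avoid a singular gain is due to Lozano and coworkers \cite{loz,ml}. The chaining of inputs in Section 4 is in the spirit of Heymann's reduction to one input \cite{hey}, and it is analyzed by classical Wiener--Hopf factorization. The use of a Gaussian plant for a lower bound follows \cite{ch}. The main new steps are Propositions \ref{prop:growth}, \ref{prop:shape} and \ref{prop:int}.

Section 2 formulates the problem and recalls the gradient design. Section 3 develops the least-squares scheme and analyzes it for one input. Section 4 treats several inputs, and Section 5 proves the lower bound.

\section{Adaptive State Tracking Control}
This section fixes the class of plants and the transient measure, and states the result to be improved.

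\subsection{Problem Formulation}
The plant and the reference model are
\begin{align}
x(t+1)&=Ax(t)+Bu(t), & x(t)&\in R^n,\ u(t)\in R^M,\label{plant}\\
x_m(t+1)&=A_mx_m(t)+B_mr(t), & x_m(t)&\in R^n,\ r(t)\in R^M,
\end{align}
for $t\geq0$. The state is measured, $A$ and $B$ are unknown, and the tracking error is $e=x-x_m$. Vector norms are Euclidean, matrix norms are induced, and $\|e\|_2^2=\sum_t\|e(t)\|^2$.

\begin{description}
\item[Assumption (A1):] $A+BK_1^{*T}=A_m$ and $BK_2^*=B_m$ for some $K_1^*\in R^{n\times M}$ and some nonsingular $K_2^*\in R^{M\times M}$.
\item[Assumption (A2):] $B_m$ has rank $M$, $\bar r=\sup_t\|r(t)\|$ is finite, and there are $c\geq1$ and $\lambda\in(0,1)$ with $\|B_m\|\leq c$ and $\|A_m^k\|\leq c\lambda^k$ for all $k\geq0$.
\end{description}

Under (A1), $A=A_m-B_mK_2^{*-1}K_1^{*T}$ and $B=B_mK_2^{*-1}$. We say that the plant has {\it size at most} $\Delta$ if
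\begin{equation}
\max\{\|K_2^{*-1}K_1^{*T}\|,\ \|K_2^{*-1}\|,\ \|K_2^*\|\}\leq\Delta.\label{size}
\end{equation}
This forces $\Delta\geq1$, and it holds for any given plant once $\Delta$ is large enough. The transient is measured by
\begin{equation}
{\cal C}=\frac{\sup_t(\|x(t)\|+\|u(t)\|)+\|e\|_2}{1+\|x(0)\|+\|x_m(0)\|+\bar r}.
\end{equation}
Finiteness of ${\cal C}$ implies $e(t)\to0$. Throughout, we write
\[
\psi(\ell)=\frac{\ln\ell}{\ln\ln\ell}.
\]

\subsection{The Gradient Design}
For $M=1$, write the ideal gains as $k_1^*$ and $k_2^*$. The direct scheme of \cite{tao} applies $u=k_1^T(t)x+k_2(t)r$. It updates $\theta=[k_1^T,k_2]^T$ and an estimate $\rho$ of $1/k_2^*$ by normalized gradient laws with gains $\Gamma$ and $\gamma$.

\begin{prop}[{\cite[Theorem 3.1]{tao}}]
Let $M=1$ and let (A1)--(A2) hold. Suppose that the sign of $k_2^*$ and a number $0<k_2^a\leq|k_2^*|$ are known, and that $0<\Gamma<2k_2^aI$ and $0<\gamma<2$. Then the gradient scheme keeps all signals bounded and gives $e(t)\to0$.
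\end{prop}

\section{Least-Squares Adaptive Control Design}
In this section we give a direct adaptive scheme and bound its transient for $M=1$. The scheme and the preliminary estimates are written for any $M$, since Sections 4 and 5 also use them.

\subsection{Adaptive Control Scheme}
The control law is
\begin{equation}
u(t)=K_1^T(t)x(t)+K_2(t)v(t)=\Theta^T(t)\omega(t),\qquad \omega=[x^T,v^T]^T,\label{law}
\end{equation}
where $\Theta^T=[K_1^T,K_2]$. The {\it command} $v(t)$ is simply $r(t)$ in Theorem \ref{thm:one}.

\head{Error model} The signal
\[
y(t)=(B_m^TB_m)^{-1}B_m^T\big(x(t+1)-A_mx(t)\big)
\]
is available at time $t+1$. By (A1), $y=K_2^{*-1}(u-K_1^{*T}x)$. With $\phi=[x^T,y^T]^T$ and $\Theta^{*T}=[K_1^{*T},K_2^*]$, it follows that $u=\Theta^{*T}\phi$ and
\begin{equation}
x(t+1)=A_mx(t)+B_my(t),\qquad e(t+1)=A_me(t)+B_m(y(t)-r(t)).\label{dyn}
\end{equation}
Put $\tilde\Theta=\Theta-\Theta^*$. Since $\Theta^T\omega=\Theta^{*T}\phi$, we have two error equations:
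\begin{equation}
K_2^*(y-v)=\tilde\Theta^T\omega,\qquad K_2(y-v)=\tilde\Theta^T\phi.\label{err}
\end{equation}

\head{Adaptive laws} Choose $\delta\in(0,1]$, and let $\hat\Theta(0)=0$, $P(0)=I_{n+M}$ and $m^2(t)=\delta^2+\phi^T(t)P(t)\phi(t)$. The updates are
\begin{equation}
\hat\Theta(t+1)=\hat\Theta+\frac{P\phi\,(u-\hat\Theta^T\phi)^T}{m^2},\qquad
P(t+1)=P-\frac{P\phi\phi^TP}{m^2},\label{ls}
\end{equation}
with the right sides evaluated at $t$. Let $E=[0,I_M]^T$, $\hat K_2=\hat\Theta^TE$ and $Q=E^TPE>0$. Take any polar decomposition $\hat K_2Q^{-1}=US$, with $U$ orthogonal and $S=S^T\geq0$, and set
\begin{equation}
\Theta^T(t)=\hat\Theta^T(t)+U(t)E^TP(t).\label{mod}
\end{equation}
For $M=1$, $U$ is the sign of $\hat K_2$, with either sign allowed at zero.

\subsection{Stability Analysis}
Write $\|a\|_P=(a^TPa)^{1/2}$. Induction on (\ref{ls}) gives
\[
P^{-1}(t)=I+\delta^{-2}\sum_{\tau<t}\phi(\tau)\phi^T(\tau),\qquad \hat\Theta(t)-\Theta^*=-P(t)\Theta^*.
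\]
Hence $P(t)$ is nonincreasing, and
\begin{equation}
P(t)\leq I,\qquad \|\phi(\tau)\|_{P(t)}\leq\delta\ \ (\tau<t),\qquad \tilde\Theta^T=(UE^T-\Theta^{*T})P.\label{P}
\end{equation}
By (\ref{size}), $\|K_2^{*-1}\Theta^{*T}\|\leq2\Delta$ and $\|\Theta^*\|\leq2\Delta^2$.

Let $a\in R^M$ be a unit vector. Since $K_2=U(S+I)Q$, we have $\|K_2a\|\geq\max\{\|\hat K_2a\|,\|Qa\|\}$. Also $a=K_2^{*-1}\hat K_2a+K_2^{*-1}\Theta^{*T}PEa$ and $\|PEa\|^2\leq\|Qa\|$. Therefore
\[
1\leq\Delta\|K_2a\|+2\Delta\|K_2a\|^{1/2},
\]
which gives $\|K_2a\|\geq1/(9\Delta^2)$. Finally, for any constant matrix $X$, summing the update of $P$ gives $\sum_t\|X^TP\phi\|^2/m^2\leq{\rm tr}\,X^TX$. Taking $X=E$ and $X=\Theta^*$, and using (\ref{err}) and (\ref{P}), we obtain the following properties.

\begin{lem}\label{lem:ls}
For a plant of size at most $\Delta$ and any command $v$, the laws (\ref{ls})--(\ref{mod}) ensure:

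(i) $\|\tilde\Theta(t)\|\leq3\Delta^2$ and $\|K_2^{-1}(t)\|\leq9\Delta^2$;

(ii) $\|y-v\|\leq3\Delta\|\omega\|_P$ and $\|y-v\|\leq27\Delta^4\|\phi\|_P$ at each $t$; and

(iii) $\sum_t\|y(t)-v(t)\|^2/m^2(t)\leq810M\Delta^8$.
\end{lem}

These properties lead to the single-input result.

\begin{thm}\label{thm:one}
Let $M=1$ and let (A1)--(A2) hold. The controller (\ref{law}) with $v=r$, updated by (\ref{ls})--(\ref{mod}), keeps all closed-loop signals bounded and gives $e\in L^2$ and $e(t)\to0$.

Moreover, for each $\eps>0$ there is $\ell_0=\ell_0(\eps,c,\lambda)$ such that, if the plant has size at most $\Delta$ and $\ln\Delta\geq\ell_0$, then
\begin{equation}
{\cal C}\leq\Delta^{(1+\eps)\psi(\ell)},\qquad \ell=\max\{\ell_0,\min\{n,\ln\Delta\}\}.\label{bound}
\end{equation}
The controller does not depend on $\Delta$, on $\eps$ or on the sign of $k_2^*$.
\end{thm}

\pf Every plant has size at most some large $\Delta$, so the first claim follows from (\ref{bound}) and Lemma \ref{lem:ls}(i). Fix $\eps\in(0,1)$. It is enough to prove (\ref{bound}) with $1+O(\eps)$ in place of $1+\eps$.

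We take $\ell_0$ as large as needed in terms of $\eps,c,\lambda,M$, and $o(1)$ refers to $\ell\to\infty$. Since $\ell\leq\ln\Delta$, constants and fixed powers of $\ell$ are $\Delta^{o(1)}$. Put $f=1+\|x(0)\|+\bar r$. From (\ref{dyn}), (A2) and $\|u\|\leq2\Delta^2\|\phi\|$, we get
\begin{equation}
{\cal C}\leq\Delta^3(1+\|y-r\|_2/f).\label{red}
\end{equation}
So the task is to bound $\|y-r\|_2$. We do not use $M=1$ before Proposition \ref{prop:growth}.

\head{Fading-memory model} We identify a sequence $w$ with the series $\sum_jw_j\zeta^j$, so that products are convolutions. Signals vanish at negative times. We write $\ms{w}_s=\sum_{j\leq s}\|w_j\|$ and $\ms{w}=\sum_j\|w_j\|$. A {\it filter} is a scalar power series $p$ with $p_0=1$.

For any polynomial filter $\chi$, (\ref{dyn}) gives $\chi\phi=Cy+\iota$, where
\[
C=\chi\begin{bmatrix}\zeta(I-\zeta A_m)^{-1}B_m\\ I_M\end{bmatrix},\qquad
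\iota=\chi\begin{bmatrix}(I-\zeta A_m)^{-1}x(0)\\0\end{bmatrix},\qquad C_0=E.
\]
If $n>\eps\ln\Delta$, take $\chi=1$ and $\mu=\lambda$. Otherwise take $\chi=\det(I-\zeta A_m)$ and $\mu=\Delta^{-\eps/n}$. In the second case $C$ and $\iota$ are polynomials of degree at most $n$, and $\ms{\chi}\leq2^n\leq\Delta^\eps$. In both cases, with $c_1=c^2\Delta^{2\eps}/\lambda$,
\[
\ms{\chi}\leq c_1,\qquad\|C_k\|\leq c_1\mu^k,\qquad\|\iota_k\|\leq c_1\mu^k\|x(0)\|.
\]
Set $\Lambda=\Delta^{1+3\eps}$ and $N=\lceil\ell\ln\ell\rceil$. We have $\ell\geq\eps\ln\Delta$ in the first case and $\ell\geq n$ in the second. Thus, with $c_0=\eps\min\{1,\ln(1/\lambda)\}$,
\begin{equation}
3\Delta c_1\leq\Lambda,\qquad\Lambda^{-1}\leq\mu\leq\max\{\lambda,1/2\},\qquad\mu^N\leq\Delta^{-c_0\ln\ell}.\label{const}
\end{equation}
Define $\sigma(0)=\|x(0)\|$ and $\sigma(t+1)=\mu(\sigma(t)+\|y(t)\|)$. Then, for $t_0,s\geq0$,
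\begin{equation}
\Big\|(\chi\phi)_{t_0+s}-\sum_{k=0}^sC_ky(t_0+s-k)\Big\|\leq c_1\mu^s\sigma(t_0).\label{rem}
\end{equation}

\begin{prop}\label{prop:win}
Let $F>0$, let $w_j=\mu^{-j}y(t_0+j)/F$ for $j\geq0$, and let $t=t_0+s$. Put $\alpha_k(t)=\mu^{-k}\|P^{1/2}(t)C_k\|\leq c_1$. For every filter $p$,
\[
\|\phi(t)\|_{P(t)}\leq\mu^sF\sum_{k=0}^s\alpha_k(t)\|(pw)_{s-k}\|+c_1\big(\delta+\mu^s\sigma(t_0)\big)\ms{p}_s.
\]
The same bound holds for $\omega(t)$ if $w_s$ is replaced by $\mu^{-s}v(t)/F$.
\end{prop}

\pf The vector $\sum_{i=0}^sp_i\mu^i(\chi\phi)_{t-i}$ equals $\phi(t)$ plus a combination of earlier regressors. By (\ref{P}), that combination has $P(t)$-norm at most $c_1\delta\ms{p}_s$. By (\ref{rem}), the same vector is within $c_1\mu^s\sigma(t_0)\ms{p}_s$ of $\mu^sF\sum_k\mu^{-k}C_k(pw)_{s-k}$. For the last claim, use $\omega(t)=\phi(t)+C_0(v(t)-y(t))$. \done

\medskip
The case $s=0$, together with Lemma \ref{lem:ls}(ii), gives at every instant
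\begin{equation}
\|y-v\|\leq\Lambda(1+\sigma+\|v\|),\qquad m\leq\Lambda(1+\sigma+\|y\|).\label{step}
\end{equation}

\head{Innovations} The best choice of filter is described by the following quantity.

\begin{defn}
The innovations of a vector sequence $w$ are the positive numbers $\nu_s=\nu_s[w]$ given by
\[
\nu_s^2=\min_{p_0=1}\ \sum_{j=0}^s\big(p_j^2+\|(pw)_j\|^2\big)\quad(s\geq0),\qquad\nu_s=1\quad(s<0).
\]
\end{defn}

Let $\varphi_s$ stack $w_s,w_{s-1},w_{s-2},\ldots$, using a fixed number of lags that exceeds all times considered. Let $G_t=I+\sum_{s<t}\varphi_s\varphi_s^T$.

\begin{prop}\label{prop:inn}
(i) $\nu_s$ is nondecreasing, and $\nu_s^2\leq1+\sum_{j\leq s}\|w_j\|^2$.

(ii) $\nu_s^2=1+\varphi_s^TG_s^{-1}\varphi_s=\det G_{s+1}/\det G_s$.

(iii) The principal block of $G_t^{-1}$ for the first $k$ lags has determinant $\prod_{s=t-k}^{t-1}\nu_s^{-2}$.
\end{prop}

\pf Increasing $s$ adds nonnegative terms, and $p=1$ is a filter. This gives (i). The minimized expression is $1+\sum_{i=1}^sp_i^2+\|\varphi_s+\sum_{i=1}^sp_i\varphi_{s-i}\|^2$. So (ii) is the ridge regression formula, followed by the rank-one determinant formula. Deleting the first $k$ lags of $\varphi_s$ leaves $\varphi_{s-k}$. The complementary block of $G_t$ therefore has determinant $\det G_{t-k}$, and Jacobi's identity for complementary minors gives (iii). \done

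\head{Growth of scalar sequences} Let $w^{<s}$ denote $w$ with its entries from time $s$ on set to zero. The next result shows that each further factor $L^{1+\eps}$ of growth takes much longer than the previous one.

\begin{prop}\label{prop:growth}
Let $L\geq10N$, and let a scalar sequence satisfy
\begin{equation}
|w_s|\leq L^4\nu_s[w],\qquad|w_s|\leq\frac{L}{10N}\,\nu_s[w^{<s}]\qquad(0\leq s<N).\label{H}
\end{equation}
If $J$ is a positive integer with $(\eps J/100)^J\geq N$, then $|w_s|\leq L^{(1+\eps)(J+1)}$ for all $s<N$.
\end{prop}

\pf Suppose not. For $0\leq i\leq J+1$, let $\tau_i<N$ be the first $s$ with $|w_s|>L^{(1+\eps)i}$. The second inequality in (\ref{H}) and Proposition \ref{prop:inn}(i) give $|w_{\tau_i}|\leq L^{(1+\eps)i+1}$. So the gaps $g_i=\tau_i-\tau_{i-1}$ are positive.

Fix $1\leq i\leq J$. Put $a=(1+\eps)i$, $t=\tau_{i+1}$ and $k=g_i+g_{i+1}$, and form $\varphi_s$, $G_s$, $\nu_s$ from the sequence $w^{<t}$. Its entries are at most $L^{a+2}$ in modulus, and those before $\tau_i$ are at most $L^a$. By (\ref{H}) and monotonicity,
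\begin{equation}
\nu_s\geq L^{a-6}\quad(s\geq t-k),\qquad\nu_s\geq10NL^{a+\eps}\quad(s\geq t).\label{nulow}
\end{equation}

Consider the leading $k\times k$ block of $G_t^{-1}$. Since $\|G_t\|\leq1+N^2L^{2a+4}$, its eigenvalues lie in $[L^{-2a-6},1]$. By Proposition \ref{prop:inn}(iii), their product is at most $L^{-k(2a-12)}$. If $b$ of them exceed $L^{-4}$, then
\[
-4b-(k-b)(2a+6)\leq-k(2a-12),\qquad\mbox{so that}\quad b\leq9k/i.
\]

Let $\Phi$ have the rows $\varphi_s^T$, $t\leq s<t+g_i$. Its first $k$ columns form a matrix of norm at most $NL^{a+2}$. The other columns contain only entries $w_j$ with $j<t+g_i-k=\tau_i$, so they form a matrix of norm at most $NL^a$. Hence all singular values of $\Phi G_t^{-1/2}$ are at most $2NL^{a+2}$, and at most $b$ of them exceed $2NL^a$. By Proposition \ref{prop:inn}(ii),
\[
\prod_{s=t}^{t+g_i-1}\nu_s=\det(I+\Phi G_t^{-1}\Phi^T)^{1/2}\leq(3NL^a)^{g_i}L^{2b}.
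\]
Comparison with (\ref{nulow}) gives $\eps g_i\leq2b\leq18(g_i+g_{i+1})/i$. Thus $g_{i+1}\geq(\eps i/36)g_i$ whenever $\eps i\geq36$. All gaps are at least $1$, and the factors $\eps i/36$ for smaller $i$ are below $1$. Therefore
\[
g_{J+1}\geq(\eps/36)^JJ!\geq(\eps J/100)^J\geq N,
\]
which contradicts $\tau_{J+1}<N$. \done

\head{Closed-loop signal analysis} Let $M=1$ and $v=r$. Take any $t_0\geq0$ and $0\leq N'\leq N$. Apply Proposition \ref{prop:win} with $F=\sigma(t_0)+\mu^{-N'}(1+\bar r)$. For $s<N'$ we have $\mu^{-s}\bar r/F\leq1$ and $\delta+\mu^s\sigma(t_0)\leq\mu^sF$. So Lemma \ref{lem:ls}(ii) gives, for every filter $p$,
\[
|w_s|\leq\Lambda^4\big(\ms{p}_s+\ms{pw}_s\big),\qquad|w_s|\leq3\Lambda\big(\ms{p}_s+\ms{pw^{<s}}_s\big).
\]
By the Cauchy--Schwarz inequality, $w^{<N'}$ satisfies (\ref{H}) with $L=\Delta^{1+4\eps}$. The integer $J=\lceil(1+\eps)\psi(\ell)\rceil$ has $J\ln(\eps J/100)=(1+\eps+o(1))\ln\ell\geq\ln N$. Hence $|w_s|\leq Y:=L^{(1+\eps)(J+1)}$ for $s<N'$, and
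\[
\sigma(t_0+N')=\mu^{N'}\big(\sigma(t_0)+F\ms{w}_{N'-1}\big)\leq2NY\big(\mu^{N'}\sigma(t_0)+1+\bar r\big).
\]
Since $\psi(\ell)=o(\ln\ell)$, (\ref{const}) gives $2NY\mu^N\leq1/2$. Any time is reached by one window shorter than $N$, followed by windows of length $N$. Therefore $\sigma(t)\leq4NYf$ for all $t$.

By (\ref{step}), $m(t)\leq\Lambda(1+\sigma(t+1)/\mu)\leq5\Lambda^2NYf$. By Lemma \ref{lem:ls}(iii), $\|y-r\|_2\leq29\Delta^4\sup_tm(t)$. Now (\ref{red}) gives ${\cal C}\leq\Delta^{(1+O(\eps))\psi(\ell)+O(1)}$, and the term $O(1)$ is absorbed by enlarging $\ell_0$. This proves Theorem \ref{thm:one}. \done

\subsection{An Illustrative Example}\label{sec:ex}
Consider $x(t+1)=3x(t)+u(t)$ with $A_m=0$, $B_m=1$, $r=0$ and $x(0)=x_m(0)=1$. Suppose that the gradient scheme is tuned to cover all plants of size at most $\Delta\geq3$ with $k_2^*>0$. Then $k_2^a\leq1/\Delta$, so a gain $\Gamma=gI$ must have $g<2/\Delta$. Take $\gamma=1$, $\theta(0)=[0,1]^T$ and $\rho(0)=1$.

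In the notation of \cite{tao}, the function $V$ starts at $9/g$ and decreases by at least $\epsilon^2/m^2$ at each step \cite[(3.28)]{tao}. The estimate $k_1$ moves by at most $g|\epsilon|/m$ at each step. Hence $|k_1(t)|\leq3\sqrt{gt}\leq1$ for $t\leq\Delta/18$, and the state reaches $2^{\lfloor\Delta/18\rfloor}$. By contrast, Theorem \ref{thm:one} bounds the transient by a fixed power of $\Delta$ over this whole class of first-order plants, for both signs of $k_2^*$.

\section{Design for Multi-Input Systems}
With several inputs, one scalar filter $p$ has to reduce all $M$ components of $w$ at once. We arrange this through the command $v$. During a transient, it makes every component nearly a bounded filtering of a single scalar signal.

\subsection{Adaptive Control Scheme}
The design in this section uses one more assumption.

\begin{description}
\item[Assumption (A3):] A number $\Delta$ satisfying (\ref{size}) is known.
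\end{description}

We keep $\eps,\ell,\mu,\Lambda,N,\sigma$ from Section 3, and use (\ref{law}) and (\ref{ls})--(\ref{mod}) with $\delta=\mu^N$. The remaining design constants are
\begin{gather*}
a=\lceil1/\eps\rceil,\qquad b=M(a+9),\qquad q=\lceil(\ln\ell)^{1/(b+3)}\rceil,\qquad h=2q^b,\qquad d=Mq^{b+2},\\
\gamma=\Lambda^{1/a},\qquad\kappa=\Lambda\gamma^9,\qquad T_k=Mq^k,\qquad H_k=\gamma^{h+k}.
\end{gather*}
The command is produced by a governor with three modes.

\head{Calibration} This mode occupies $0\leq t<Md$ and is followed by a recovery interval. At $t_i=(i-1)d$, $i=1,\ldots,M$, set
\[
v(t_i)=Y_iK_2^{-1}(t_i){\bf e}_i,\qquad Y_i=\Lambda^{8d}(1+\sigma(t_i)),
\]
where ${\bf e}_i$ is the $i$th unit vector. At the other instants set $v=0$.

\head{Tracking} Here $v(t)=r(t)$. Let $f(t)=1+\|x(0)\|+\max_{\tau\leq t}\|r(\tau)\|$. If $\|y(t)-r(t)\|>f(t)$, a recovery interval starts at $t+1$.

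\head{Recovery} This mode lasts $N$ steps and is followed by tracking. If it starts at $t_0$, put $F=1+\sigma(t_0)$ and, for $0\leq s<N$,
\[
w_s=\mu^{-s}y(t_0+s)/F,\qquad\bar v_s=\mu^{-s}v(t_0+s)/F,\qquad\xi_s=w_s-\bar v_s.
\]
Superscripts denote components. Define the scalar series
\begin{equation}
z^0=\sum_{k\geq0}H_k\zeta^{T_k},\qquad z=z^0+\sum_{l=1}^M(\kappa\zeta)^{l-1}\xi^{(l)},\qquad
\eta^{(i)}=-\kappa^{1-i}\sum_{l<i}(\kappa\zeta)^{l-1}\xi^{(l)}.\label{z}
\end{equation}
For $\tau\geq0$, let $\beta_\tau$ be the minimizer of least Euclidean norm of
\begin{equation}
\ms{\beta}+\ms{\beta z-\zeta^\tau}_{\tau+M-1}\label{lp}
\end{equation}
among polynomials $\beta$ whose terms have degrees in $[M,\tau+M)$. The command is
\begin{equation}
\bar v_s^{(i)}=\kappa^{1-i}z^0_{s+i-1}+\sum_{l>i}\kappa^{l-i}\xi^{(l)}_{s-l+i}+\sum_{\tau\leq s+i-1-M}\eta^{(i)}_\tau(\beta_\tau z)_{s+i-1}.\label{cmd}
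\end{equation}
Since $\beta_\tau$ has no terms of degree below $M$, the right side depends only on $\xi_0,\ldots,\xi_{s-1}$. So the governor is causal.

\subsection{Stability Analysis}

\begin{thm}\label{thm:multi}
Let $M\geq1$ and $\eps'>0$. There are $\eps>0$ and $\ell_0$, depending only on $\eps',c,\lambda,M$, with the following property. Suppose that (A1)--(A3) hold and $\ln\Delta\geq\ell_0$. Then the above scheme keeps all closed-loop signals bounded, has $v(t)=r(t)$ for all but finitely many $t$, gives $e(t)\to0$, and ensures
\[
{\cal C}\leq\Delta^{(1+\eps')M\psi(\ell)},\qquad\ell=\max\{\ell_0,\min\{n,\ln\Delta\}\}.
\]
\end{thm}

\pf Let $J=\lceil\ln(2N)/\ln q\rceil$. For large $\ell_0$ we have $q\geq3$, $N\geq M$ and
\begin{equation}
b+2\leq h\leq d=o(\psi(\ell)),\qquad J\leq(b+3+o(1))\psi(\ell).\label{asym}
\end{equation}
The numbers $N$ and $16^{h+J}$ are bounded by fixed powers of $\ell$, while $\gamma\geq\exp(\ell/a)$. A factor $\gamma$ therefore absorbs them, together with any constant.

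For $j\geq1$, put $g_j=T_j-T_{j-1}$ and $s_j=(h+j)g_j$. We call $s_j\leq s<s_{j+1}$ {\it stage} $j$. The definitions give
\begin{equation}
s_j\geq T_{j+b},\qquad s_1+M\leq d=T_{b+2},\qquad M\leq g_j,\qquad T_j+M\leq\min\{3g_j,g_{j+1}\}.\label{times}
\end{equation}
In particular, a stage that contains some $s<2N$ has $j\leq J$.

\head{Signals generated in recovery} Call a sequence $\xi$ {\it admissible} if $\xi_s=0$ for $s\geq N$ and
\begin{equation}
\|\xi_s\|\leq2\Lambda\quad(s<s_1),\qquad\|\xi_s\|\leq\Lambda\gamma^4H_j\quad(s\mbox{ in stage }j).\label{adm}
\end{equation}

\begin{prop}\label{prop:shape}
Let $\xi$ be admissible, define $\bar v_s$ for all $s\geq0$ by (\ref{z})--(\ref{cmd}), and let $w=\bar v+\xi$. Then:

(i) for each $s<N$ in stage $j$, some filter $p$ has $\ms{p}_s+\ms{pw}_s\leq\gamma^4H_j$;

(ii) $\ms{w}_s\leq\gamma^{2h}$ for $s<s_1$, and $\ms{w}_{N-1}\leq H_J$.
\end{prop}

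\pf The terms that $\xi_s$ contributes to $z$ have degree at least $s$ and total modulus at most $M\kappa^{M-1}\|\xi_s\|$. Since $\kappa^{M-1}\Lambda=\gamma^{b-9}$, this modulus is at most $\gamma^{-4}H_0$ for $s<s_1$. In stage $j$ it is at most $\gamma^{-4}H_{j+b}$, and there $s\geq T_{j+b}$. Consequently,
\begin{equation}
\ms{z}_s\leq3H_k\qquad(s<T_{k+1}).\label{zb}
\end{equation}

{\it Factorization.} Fix $s<2N$ in stage $j$. For a Laurent series $V$, put $\|V\|_\rho=\sum_k|V_k|\rho^k$, which is submultiplicative. Let $\rho$ be either of the radii
\[
\rho_-=(\gamma/16)^{-1/g_j}\ \leq\ \rho_+=(16\gamma)^{-1/g_{j+1}}\ <1.
\]
The gaps $g_k$ increase, so the numbers $H_k\rho^{T_k}$ fall by a factor of at least $16$ with each step away from $k=j$. Also $\rho^{-T_0}\leq\gamma$. With the bounds on the contributions of $\xi$, this gives
\[
\big\|z/(H_j\zeta^{T_j})-1\big\|_\rho\leq2/15+N\gamma^{-3}\leq1/2.
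\]
The logarithm series of $z/(H_j\zeta^{T_j})$ thus converges in both norms, to a series of norm at most $\ln2$. Split it as $Z_++Z_-$, where $Z_+$ holds the positive powers of $\zeta$. Then $p=\exp(-Z_+)$ is a filter, and
\[
W:=pz=H_j\zeta^{T_j}\exp(Z_-),\qquad\|p\|_\rho\leq2,\qquad\|\exp(\pm Z_-)\|_\rho\leq2.
\]
Since $Z_-$ has no positive powers, $\ms{W}\leq2H_j$. Also $\ms{p}_{s+M}\leq2\rho_+^{-s-M}\leq2(16\gamma)^{h+j+2}$. Hence
\begin{equation}
\ms{p}_{s+M}+\ms{pz}\leq\gamma^3H_j.\label{P1}
\end{equation}

{\it The minimum in (\ref{lp}).} Write $H_j^{-1}\zeta^{s-T_j}\exp(-Z_-)=\Omega+\Omega'$, where $\Omega$ holds the terms of degree at least $M$. Then $(\Omega+\Omega')W=\zeta^s$, and each part has $\rho$-norm at most $2\rho^{s-T_j}/H_j$. Let $\beta$ be the part of $p\Omega$ of degree below $s+M$. In those degrees, $\beta z-\zeta^s$ agrees with $-\Omega'W$. By (\ref{times}),
\[
\ms{\beta}\leq4\rho_+^{-T_j-M}/H_j\leq64\gamma/H_j,\qquad
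\ms{\Omega'W}\leq4\rho_-^{\,s-T_j-M}\leq4(\gamma/16)^{3-h-j}.
\]
So the minimum in (\ref{lp}) is at most $\gamma^4/H_j$ for each $\tau<2N$ in stage $j$. For $\tau<s_1$ it is at most $1$, as $\beta=0$ shows.

{\it Reduction to one signal.} Let $\vartheta_\tau$ be the part of $\beta_\tau z-\zeta^\tau$ of degree below $\tau+M$. Comparing coefficients in (\ref{z}) and (\ref{cmd}) gives
\[
\zeta^{i-1}w^{(i)}=\Big(\kappa^{1-i}+\sum_\tau\eta^{(i)}_\tau\beta_\tau\Big)z-\sum_\tau\eta^{(i)}_\tau\vartheta_\tau.
\]
We have $|\eta^{(i)}_\tau|\leq M\kappa^{-1}\max_{s\leq\tau}\|\xi_s\|$, and $\eta^{(i)}_\tau=0$ for $\tau\geq2N$. Therefore
\[
\sum_\tau|\eta^{(i)}_\tau|\big(\ms{\beta_\tau}+\ms{\vartheta_\tau}\big)\leq2NM\Lambda\gamma^8/\kappa\leq1.
\]
It follows that $\ms{pw}_s\leq M(2\ms{pz}_{s+M}+\ms{p}_{s+M})$ for every filter $p$ and every $s$. The filter in (\ref{P1}) gives (i). For (ii), take $p=1$ and use (\ref{zb}), with $k=b+1$ and with $k=J-1$. \done

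\head{Effect of calibration} We have $y(t_i)=Y_iK_2^{*-1}{\bf e}_i+y^0_i$, where $y^0_i$ is the value that $v(t_i)=0$ would have produced. By (\ref{step}), $\|y_i^0\|\leq\Lambda(1+\sigma(t_i))$. Repeated use of (\ref{step}) then gives
\[
1+\sigma(t_i+k)\leq\Lambda^{2k}Y_i\quad(1\leq k\leq d),\qquad\|y(t_i+k)\|\leq\Lambda^{3k}Y_i\quad(1\leq k<d).
\]
In particular,
\begin{equation}
1+\sigma(t)\leq\Lambda^{10dM}(1+\|x(0)\|)\qquad(t\leq Md).\label{cal}
\end{equation}
Put $\pi_k=\|P^{1/2}(Md)C_k\|$. For $k<d$, use (\ref{rem}) with $t_0=t_i$ and $s=k$. By (\ref{P}), $(\chi\phi)_{t_i+k}$ has $P(Md)$-norm at most $c_1$. After division by $Y_i$, this gives
\[
\|P^{1/2}(Md)C_kK_2^{*-1}{\bf e}_i\|\leq\Lambda^{2-8d}+\sum_{l<k}\Lambda^{3(k-l)}\pi_l.
\]
This holds for every $i$, and $\sqrt M\|K_2^*\|\leq\Lambda$. So $\pi_k$ is at most $\Lambda$ times the right side, and induction yields $\pi_k\leq\Lambda^{5k+3-8d}$. Since $P$ is nonincreasing and $\mu^{-1}\leq\Lambda$,
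\begin{equation}
\alpha_k(t)\leq\Lambda^{-2d}\leq\gamma^{-2h}\qquad(k<d,\ t\geq Md).\label{alpha}
\end{equation}

\head{Errors in recovery} We show by induction on $s$ that the actual errors in a recovery interval satisfy (\ref{adm}). Suppose that $\xi^{<s}$ is admissible, and let $w'$ be the sequence that it generates in Proposition \ref{prop:shape}. By causality, $w'_j=w_j$ for $j<s$, and $w'_s=\bar v_s$. Also $\delta+\mu^s\sigma(t_0)\leq\mu^sF$, because $\delta=\mu^N$. So Lemma \ref{lem:ls}(ii) and Proposition \ref{prop:win} give
\[
\|\xi_s\|\leq\Lambda\big(\ms{p}_s+\ms{pw'}_s\big)
\]
for every filter $p$. In stage $j$ this yields (\ref{adm}), by Proposition \ref{prop:shape}(i). If $s<s_1$, then $s<d$, and the choice $p=1$ with (\ref{alpha}) gives
\[
\|\xi_s\|\leq\Lambda\big(1+\gamma^{-2h}\ms{w'}_s\big)\leq2\Lambda.
\]
The induction is complete. Proposition \ref{prop:shape}(ii) now gives
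\begin{equation}
\sigma(t_0+s)\leq2\mu^sH_J(1+\sigma(t_0))\qquad(0\leq s\leq N).\label{rec}
\end{equation}

\head{Closed-loop signal analysis} We claim that $\sigma(t)\leq2f(t)/(1-\mu)$ at every tracking instant. We also claim that $1+\sigma(t_0)\leq\Lambda^{10dM}f(t_0)$ at the start of every recovery interval.

For the first interval this is (\ref{cal}). By (\ref{const}) and (\ref{asym}), $2\mu^NH_J\Lambda^{10dM}\leq1$. So by (\ref{rec}), an interval that starts within the claimed bound ends with $\sigma\leq f(t_0)$. At a tracking instant that does not trigger recovery, $\|y(t)\|\leq2f(t)$, which preserves the first bound. At one that does, (\ref{step}) gives $1+\sigma(t+1)\leq\Lambda^2f(t)$. Both claims follow by induction.

By (\ref{step}), $m(t)\leq\Lambda^3f(t)$ at all tracking instants. Lemma \ref{lem:ls}(iii) then bounds the sum of $\|y(t)-r(t)\|^2/f^2(t)$ over those instants by $810M\Delta^8\Lambda^6$. Each trigger contributes more than $1$ to this sum. So at most $\Delta^{O(1)}$ instants lie outside the tracking mode. At these instants,
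\[
\|y(t)\|\leq\sigma(t+1)/\mu\leq2\Lambda^{10dM+1}H_Jf.
\]
Now (\ref{red}) and (\ref{asym}) give ${\cal C}\leq\Lambda^{((b+3)/a+o(1))\psi(\ell)}$. Since $(b+3)/a\leq M(1+12\eps)$ and $\Lambda=\Delta^{1+3\eps}$, the stated bound holds for small $\eps$ and large $\ell_0$. The estimates are bounded by Lemma \ref{lem:ls}(i). This proves Theorem \ref{thm:multi}. \done

\begin{rem}\rm
Assumption (A3) and the governor serve only the transient bound. With $v=r$ and any $M$, (\ref{dyn}) bounds $m(t)$ by a constant times $1+\max_{\tau\leq t}\|y(\tau)-r(\tau)\|$. If $y-r$ were unbounded, $\|y-r\|/m$ would stay away from zero along the record times of $\|y-r\|$, against Lemma \ref{lem:ls}(iii). Hence all signals are bounded and $e\in L^2$. This is the classical argument of \cite{grc}.
\end{rem}

\section{A Lower Bound for All Designs}
We now show that the exponents in Theorems \ref{thm:one} and \ref{thm:multi} cannot be improved. A {\it causal controller} makes $u(t)$ a measurable function of $x(0),\ldots,x(t)$ and a random seed. It may depend on $\Delta$, on $B$ and on the reference model.

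\begin{thm}\label{thm:low}
Let $M\geq1$, $\lambda\in(0,1)$ and $\eps>0$. There is $\ell_0$ such that the following holds whenever $\ell=\min\{n,\ln\Delta\}\geq\ell_0$. There are a reference model of order $n$, satisfying (A2) with $c=1$, $r=0$ and $x_m(0)=0$, and a unit vector $x(0)$, such that for every causal controller some plant of size at most $\Delta$ with $B=B_m$ gives
\[
\sup_t\|e(t)\|\geq\Delta^{(1-\eps)M\psi(\ell)}
\]
with probability at least $3/4$.
\end{thm}

\pf For a vector sequence $w$, put
\[
D_t[w]=\prod_{s<t}\nu_s[w],\qquad R_t=\Big(1+\sum_{s<t}\|w_s\|^2\Big)^{1/2}.
\]
The first step shows that sequences with small innovations occupy little volume.

\begin{prop}\label{prop:int}
Let $C_M=\int_{R^{M-1}}(1+\|a\|^2)^{-M/2}da<\infty$, with $C_1=1$. For $t\geq1$ and $\varrho>0$,
\[
\int_{(R^M)^t}\exp(-\pi\|w\|_2^2/\varrho^2)\,D_t[w]^{-(M-1)}\,dw\leq(C_M\varrho)^t.
\]
\end{prop}

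\pf For $M=1$ this is the Gaussian integral, so let $M\geq2$. First let $g$ be a sequence in $R^{M-1}$. By Proposition \ref{prop:inn}, $\nu_s^2[g]$ is a quadratic function of $g_s$. Its minimum is at least $\nu_{s-1}^2$, and the matrix of its quadratic part has determinant $\nu_{s-1}^{-2}$. A change of variables gives $\int\nu_s^{-M}dg_s\leq C_M$. Integrating over $g_{t-1},\ldots,g_0$ in turn, we obtain
\begin{equation}
\int_{(R^{M-1})^t}D_t[g]^{-M}dg\leq C_M^t.\label{dual}
\end{equation}

For $a\in R^t$, let ${\cal T}_a$ be the lower triangular Toeplitz matrix with first column $a$. Then ${\cal T}_aa'={\cal T}_{a'}a$, and reversing the order of the coordinates turns ${\cal T}_a$ into ${\cal T}_a^T$. So Proposition \ref{prop:inn}(ii) gives $D_t^2[w]=\det(I+\sum_i{\cal T}_{w^{(i)}}^T{\cal T}_{w^{(i)}})$. Writing each of the $M-1$ factors $D_t^{-1}$ as a Gaussian integral, we get
\[
D_t[w]^{-(M-1)}\leq\int_{(R^{M-1})^t}\exp\Big(-\pi\sum_{i=1}^M\sum_{j=1}^{M-1}\|{\cal T}_{g^{(j)}}w^{(i)}\|^2\Big)dg.
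\]
Multiply by $\exp(-\pi\|w\|_2^2/\varrho^2)$ and integrate over $w$ first. Each component $w^{(i)}$ contributes the factor $\varrho^t/D_t[\varrho g]$. The result is $\varrho^{Mt}\int D_t[\varrho g]^{-M}dg$, which is at most $(C_M\varrho)^t$ by (\ref{dual}). \done

\head{A random plant} In this section let $N=\lfloor\ell/\ln\ell\rfloor$, so that $2MN\leq n$ and $N=o(\ln\Delta)$. Let $B_m=[{\bf e}_1,\ldots,{\bf e}_M]$ and $A_m{\bf e}_k=\lambda{\bf e}_{k+M}$, where ${\bf e}_k=0$ for $k>n$. Take
\[
x(0)={\bf e}_{MN+1},\qquad A=A_m+B_mX^T,\qquad B=B_m.
\]
The entries in the first $2MN$ rows of $X\in R^{n\times M}$ are independent centered Gaussians with standard deviation $\varsigma=\Delta/(4M\sqrt N)$. The other entries are zero. The mean of ${\rm tr}\,X^TX$ is $\Delta^2/8$, so the plant has size at most $\Delta$ with probability at least $7/8$.

Here $y=u+X^Tx$. Put $w_t=\lambda^{-t-1}y(t)$. For $t<N$, the vector $\lambda^{-t}x(t)$ consists of the blocks $w_{t-1},\ldots,w_0$ and an entry $1$ in position $M(N+t)+1$. Its distance from the span of the earlier states is therefore $\nu_{t-1}[w]$.

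Condition on the seed and on $w_0,\ldots,w_{t-1}$. The components of the columns of $X$ orthogonal to that span have not been observed and keep their Gaussian law. Hence $w_t$ is conditionally Gaussian with covariance $(\varsigma\nu_{t-1}/\lambda)^2I_M$. For $t\leq N$, the joint density of $w_0,\ldots,w_{t-1}$ is thus at most
\[
\prod_{s<t}(\varsigma\nu_{s-1})^{-M}\leq\varsigma^{-Mt}D_t^{-M}R_t^M.
\]
Apply Proposition \ref{prop:int} with $\varrho=2^{k+1}$ on each shell $2^k\leq R_t<2^{k+1}$, $k\geq0$. Summing over $k$ gives
\[
\mathbb E\big[D_tR_t^{-(t+M+1)}\big]\leq2\exp(\pi)(2C_M)^t\varsigma^{-Mt}.
\]
Put $a_t=\log_\Delta R_t$, a nonnegative nondecreasing sequence. By Markov's inequality and a union bound, with probability at least $7/8$,
\begin{equation}
(t+M+1)a_t\geq(M-o(1))t+\sum_{s<t}\log_\Delta\nu_s\qquad(1\leq t\leq N).\label{ent}
\end{equation}
Here and below, $o(1)$ is deterministic and uniform in the time indices and the controller.

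\head{Innovations after a large sample} For a polynomial $W$, let ${\cal M}(W)$ be the geometric mean of $|W|$ on the circle $|\zeta|=\rho$. It is multiplicative and satisfies ${\cal M}(W)\geq|W_0|$. It also satisfies $|W_j|\rho^j\leq2^{\deg W}{\cal M}(W)$ for all $j$ \cite{mah}.

Let $1\leq T\leq s\leq N$, $\rho=R_s^{-1/s}$ and $W=\sum_{j<s}w^{(i)}_j\zeta^j$. Let $p$ be a filter of degree below $s$ that attains $\nu_{s-1}$. Splitting $pW$ at degree $s$, we find that on the circle
\[
|pW|\leq\sqrt s\,\nu_{s-1}+\rho^ss\,\nu_{s-1}R_s\leq2s\,\nu_{s-1}.
\]
Since ${\cal M}(p)\geq1$, this gives $|w^{(i)}_j|\leq2^{s+1}s\,\nu_{s-1}R_s^{T/s}$ for all $j<T$ and all $i$. Because $N=o(\ln\Delta)$, it follows that
\begin{equation}
\log_\Delta\nu_{s-1}\geq a_T-(T/s)a_N-o(1).\label{mahl}
\end{equation}

\head{Iteration} Let $q=\lceil\ln N\ln\ln N\rceil$ and $t=qT\leq N$. Sum (\ref{mahl}) over $T<s\leq t$ and insert the result in (\ref{ent}), where the remaining logarithms are nonnegative. This gives
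\[
a_{qT}\geq a_T+M-o(1)-\frac{M+2+\ln q}{q}\,a_N.
\]
Use this for $T=1,q,\ldots,q^{J-1}$, where $J=\lfloor\ln N/\ln q\rfloor=(1+o(1))\psi(\ell)$. Since $J(M+2+\ln q)/q\to0$, we obtain $a_N\geq(M-o(1))\psi(\ell)$.

For $s<N$ we have $\|e(s+1)\|\geq\|y(s)\|\geq\lambda^N\|w_s\|$, and $\lambda^N=\Delta^{-o(1)}$. So, with probability at least $3/4$ over $X$ and the seed, the plant has size at most $\Delta$ and the stated bound holds. By Fubini's theorem, some fixed $X$ of that size has the required property. This proves Theorem \ref{thm:low}. \done

\section{Concluding Remarks}
For disturbance-free matched plants with a fixed number $M$ of inputs, and fixed reference model bounds $c$ and $\lambda$, the optimal worst-case transient of adaptive state tracking is $\Delta^{(M+o(1))\psi(\ell)}$ as $\ell=\min\{n,\ln\Delta\}\to\infty$. With one input, least squares attains it with the usual controller structure and no prior information on the gain. With several inputs, it is attained with a command governor that knows $\Delta$.

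The exponents are asymptotic, and we have not tried to make $\ell_0$ small. The governor shows what is achievable and is not offered as a practical design. We leave open whether the constant $M$ can be attained for $M\geq2$ without knowledge of $\Delta$, and what the exponent is under persistent disturbances.

\end{document}
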